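# Hardness of Undirected Edge-Disjoint Paths with Congestion for Random Terminal Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Edge-Disjoint Paths problem with Congestion (EDPwC) asks for the largest number of given terminal pairs that can be connected in an $n$-node graph when each edge may carry $c$ paths. The known lower bounds for undirected graphs build the graph around the pairs. We ask whether this is necessary. Suppose that the graph and the terminals are fixed first, that *every* pairing of the terminals can be routed, and that the pairing is then drawn uniformly at random. Does the problem become easy?

We show that it does not. Fix $c\ge1$ and $\varepsilon>0$. Unless NP = ZPP, no polynomial-time algorithm distinguishes networks that route every pairing on edge-disjoint paths from networks in which, for almost all pairings, at most a $(\log n)^{-(1-\varepsilon)/(c+1)}$ fraction of the pairs can be routed with congestion $c$. We also construct networks that route every pairing by a $\frac1{c+1}$-integral flow with no congestion, yet route only a $(\log n)^{-1/(c+1)+o(1)}$ fraction of a random pairing on single paths with congestion $c$.

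Finally, we deduce that the largest clique immersion in a graph cannot be approximated within $(\log n)^{1/4-\varepsilon}$ in polynomial time, unless NP = ZPP.

## 1 Introduction

An instance of *edge-disjoint paths with congestion* (EDPwC) consists of an undirected graph with $n$ nodes, a set of terminal pairs and an integer $c$. We wish to connect as many pairs as possible by paths that use each edge at most $c$ times. Andrews, Chuzhoy, Khanna and Zhang [3], building on [4], proved that for constant $c$ the problem is hard to approximate within $(\log n)^{(1-\varepsilon)/(c+1)}$. They also gave a matching integrality gap for the multicommodity flow relaxation. The journal version [2] obtains the exponent $(1-\varepsilon)/(c+2)$ when all pairs of a yes-instance can be routed. These reductions are randomized and take quasi-polynomial time. For $c=1$ much stronger hardness is now known [9]. For $c\geq2$ a polylogarithmic approximation is possible, by the work of Chuzhoy [8] and Chuzhoy and Li [10].

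In the instances of [2, 3, 4] the pairs are planted. Each pair is joined by a short *canonical path*, and for most pairs every other route is much longer, because the graph has few short cycles. This argument needs the two terminals of a pair to be unusually close to each other. A switching network, in contrast, is built before its traffic is known and has to serve all pairings. It is natural to ask whether the lower bounds survive in such a network.

A *network* is an undirected graph with unit edge capacities and a set of $k$ terminals, where $k$ is even. A *pairing* is a perfect matching on the terminals. A network is a *fractional router* if, for every pairing, all pairs can simultaneously send one unit of flow. It is a *$1/j$-integral router* if this can always be done with path flows that are multiples of $1/j$, and an *integral router* if this holds with $j=1$. Our question has a structural form and a computational form.

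> Does every fractional router route a constant fraction of a random pairing on single paths with constant congestion? In an integral router, can such a routing be found efficiently?

The classical examples suggest positive answers. Grids, Beneš networks [5] and sufficiently strong constant-degree expanders with $\Theta(n/\log n)$ terminals [12] lose only constant factors to integrality. In a brick wall with terminals on its boundary, crossing pairs cannot be routed disjointly [13], but this obstacle disappears at congestion 2. A polylogarithmic loss on random traffic is familiar from Koch's analysis of the butterfly with forward paths [17], but an undirected butterfly simulates a Beneš network with constant congestion.

Up to a factor 2 in capacity, the terminal sets of fractional routers are the flow-well-linked sets of Chekuri, Khanna and Shepherd [7], who reduce general instances to well-linked ones. So we are also asking whether any difficulty remains when such a reduction is lossless. The analogous passage from arbitrary to uniform demands is well studied for sparsest cut; see [18] for a recent hardness result. We know of no earlier treatment of it for undirected EDPwC with $c\ge2$.

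**Our results:** Both answers are negative. Call a network *$(c,\delta)$-blocking* if, with probability at least $1-\delta$ over a uniformly random pairing, at most a $\delta$ fraction of the pairs can be routed on single paths with congestion $c$.

**Theorem 1** *Fix an integer $c\ge1$ and $0<\varepsilon<1$, and let $\delta=(\log n)^{-(1-\varepsilon)/(c+1)}$. Unless $NP=ZPP$, no polynomial-time algorithm distinguishes integral routers from $(c,\delta)$-blocking networks. Unless $NP\subseteq BPP$, no randomized polynomial-time algorithm, given an arbitrary integral router and a uniformly random pairing, routes more than a $\delta$ fraction of the pairs with congestion $c$ with probability at least $1/2$.*

Thus the exponent of [3] holds for random pairs in a worst-case graph, even though a yes-instance now routes all pairs of all pairings. For growing congestion we obtain a weaker exponent under the assumption used in [3].

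**Theorem 2** *There is a constant $\eta>0$ such that the following holds for every efficiently computable integer function $c=c(n)$ with $1\le c\le\eta\log\log n/\log\log\log n$. Unless $NP\subseteq ZPTIME(n^{\mathrm{polylog}\,n})$, no polynomial-time algorithm distinguishes integral routers from $(c,(\log n)^{-\eta/c})$-blocking networks.*

The answer to the structural question is unconditional.

**Theorem 3** *For every $c\ge1$ there are arbitrarily large $\frac1{c+1}$-integral routers that are $(c,\delta)$-blocking, where*
$$\delta=O\!\left(\frac{(\log\log n)^6}{(\log n)^{1/(c+1)}}\right).$$
*There is also an infinite family of fractional routers that are $(c,o(1))$-blocking for some $c=\Theta(\log\log n/\log\log\log n)$.*

In particular, for each fixed $c$ there are networks that route every pairing completely with congestion $c+1$, and almost none of a typical pairing with congestion $c$.

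The construction has two further consequences. The largest clique immersion is hard to approximate within $(\log n)^{1/4-\varepsilon}$ unless NP = ZPP (Corollary 1). Also, a fractional router need not contain a constant-congestion embedding of any expander on its full terminal set (Corollary 2). Embeddings of expanders on subsets of the terminals are the main tool of [8, 10, 19].

**Overview of Techniques:** From [2, 3, 4] we take canonical paths that represent accepting configurations of a verifier, random intersections that encode conflicts, and first-moment bounds on short cycles. Girth alone cannot suffice here, since in a router every terminal must be close to almost every other.

We therefore place the terminals in a high-dimensional torus and let the canonical paths be straight lines, with all possible starting points and velocities. Straight lines in lattices have been used before to obtain unique shortest paths [11, 14]. We use a different property of them: lines that intersect at random have nearly orthogonal velocities. A path that follows successive lines for $\ell_1,\ell_2,\dots$ steps is displaced by about $(\sum\ell_i^2)^{1/2}$ steps, rather than by $\sum\ell_i$.

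In a no-instance, congestion $c$ allows only about an $\ell^{-1/c}$ fraction of the lines to be followed for $\ell$ consecutive steps. Most paths must then turn often and make little progress. This bounds the total distance covered by *any* routing, whatever its endpoints, while a random pair is far apart. In a yes-instance, a single good proof selects disjoint lines in every direction, and two-phase routing [5, 21] serves every pairing.

**Organization:** Section 2 presents and analyzes the construction. Section 3 derives the hardness results, and Section 4 derives the integrality gap.

## 2 The Torus Construction

A *system* $\Phi$ consists of variables over an alphabet of size $p$ and a list of $K$ *configurations*. A configuration $\alpha$ assigns values $\alpha(u)$ to a nonempty set of at most $q$ variables $u$, which it is said to *read*. A *$j$-list assignment* gives each variable $u$ a set $\Lambda(u)$ of at most $j$ values. It *covers* $\alpha$ if $\alpha(u)\in\Lambda(u)$ for every $u$ read by $\alpha$. Let $\mathrm{cov}_j(\Phi)$ be the largest fraction of the configurations covered by a $j$-list assignment.

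**Theorem 4** *Let $\Phi$ be a system, let $c$ be an integer with $1\le c<p$, and let $0<s\le\omega\le1$. Let $\beta$ be the smallest positive integer with*
$$s\beta\ \ge\ 2p^2q\,(2+\ln\beta),\tag{1}$$
*and let $g=\beta^{c+1}$. There is a randomized construction of a network with $n$ nodes, where $\ln n=\ln K+\Theta(g\ln^2g)$, that runs in time $\mathrm{poly}(n)$ and has the following properties.*

*(a) If $\mathrm{cov}_j(\Phi)\ge j\omega$, the network is always a $1/j$-integral router.*

*(b) If $\mathrm{cov}_c(\Phi)\le s$, the network is $(c,\,300cs/\omega)$-blocking with probability at least $2/3$.*

We allow parallel edges. They can be removed by subdivision.

### 2.1 Construction

We use the following additional parameters.

| Parameter | Role |
|---|---|
| $M=\beta^c$ | longest time window in the analysis |
| $L=2g+1$ | number of junctions on a canonical path |
| $d=\lceil10g\ln L\rceil$ | dimension |
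| $h=L^d$ | number of hubs, and of velocities |
| $N=Kh^3$ | number of canonical paths |
| $r=2\lfloor\omega Kh/4\rfloor$ | each hub has $rh$ terminals |

By (1) we have $\beta\ge16q/s$. Also $L\ge2\beta^2$, so $2q\le L$ and $\omega Kh/4\le r\le\omega Kh/2$.

The *torus* is $Z=(\mathbb Z/L^2\mathbb Z)^d$, which has $h^2$ points. Writing $|\cdot|$ for the cyclic distance from $0$, we give it the metric
$$\mathrm{dist}(z,z')=\frac1{dL^2}\sum_{i=1}^d|z_i-z'_i|.$$
Its diameter is at most $1/2$. The set of *velocities* is $W=\{-g,\dots,g\}^d$. A *hub* is a point of $Z$ whose coordinates are all multiples of $L$. For $x\in Z$, let $\lfloor x\rfloor$ be the hub obtained by rounding each coordinate down.

#### 2.1.1 The Junction Gadget

For each *time* $t\in\{0,\dots,L-1\}$ and each $z\in Z$ we build a *junction* $J(t,z)$. Let $K_u$ be the number of configurations that read $u$, and discard variables with $K_u=0$. For each variable $u$, the junction has $m_u=hK_u$ *special edges* labeled $u$. Each special edge has a left endpoint and a right endpoint of its own. We regard these nodes as located at $z$.

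For each variable $u$ and each value $a$, we choose a uniformly random injection from
$$\{(v,\alpha): v\in W,\ \alpha\text{ reads }u,\ \alpha(u)=a\}$$
into the special edges of the junction that are labeled $u$. All injections, in all junctions, are independent.

#### 2.1.2 The Final Network

We add one node for each hub. For each $x\in Z$, $v\in W$ and configuration $\alpha$ we create a *canonical path* $P(x,v,\alpha)$. It starts at the hub $\lfloor x\rfloor$, visits the junctions $J(t,x+tv)$ for $t=0,\dots,L-1$, and ends at the hub $\lfloor x\rfloor+Lv$. (When $v=0$ its two ends coincide.) In each junction it traverses, from left to right, the special edges assigned to $(v,\alpha)$, following a fixed order of the variables.

To make this possible, we add *regular edges* between consecutive special edges of the path, and between its ends and the two hubs. Each regular edge belongs to exactly one canonical path. A regular edge between two junctions is a *link*, and one that touches a hub is a *hub edge*. Finally, we attach $rh$ terminals to every hub as leaves.

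The network has the following properties.

**P-1.** For every ordered pair of hubs and every $\alpha$, exactly $h$ canonical paths with configuration $\alpha$ lead from the first hub to the second. Indeed, the hubs determine $v$, and there are $h$ choices of $x$.

**P-2.** Each junction is visited by exactly one canonical path for each pair $(v,\alpha)$. A special edge labeled $u$ lies on at most one canonical path for each value of $u$.

**P-3.** There are $2N$ hub edges, and the ends of each are at distance at most $2/L$. There are at most $LN$ links, and at most $2qLN$ edges with both ends in junctions.

**P-4.** The number $k=rh^2$ of terminals is even and satisfies $\omega N/4\le k\le\omega N/2$.

The junctions contain between $2LN$ and $2qLN$ nodes. Hence $\ln n=\ln K+\Theta(d\ln L)=\ln K+\Theta(g\ln^2g)$.

### 2.2 Yes Instance

**Lemma 5** *If $\mathrm{cov}_j(\Phi)\ge j\omega$, the network is a $1/j$-integral router.*

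**Proof:** Fix an optimal $j$-list assignment, and keep the canonical paths whose configurations it covers. By P-2 they have congestion at most $j$. By P-1, every ordered pair of hubs has at least $j\omega Kh\ge2jr$ of them.

Given a pairing, orient each pair and view it as an edge from the hub of its source to the hub of its sink. This gives a bipartite multigraph of maximum degree at most $rh$. By König's theorem it has a proper edge coloring with $rh$ colors. Give $r$ colors to each hub, and send each pair in two legs, through the hub that owns its color.

An ordered pair of hubs is the first leg of at most $r$ pairs and the second leg of at most $r$ pairs. Every leg can therefore be given $j$ kept paths of its own. We send $1/j$ units along each of them, and shorten the resulting walks to paths. □

### 2.3 No Instance

Assume now that $\mathrm{cov}_c(\Phi)\le s$. We define two bad events. The first concerns paths that follow a canonical path for a long time, and the second concerns paths that switch between canonical paths.

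**Following Canonical Paths:** A *window* of length $\ell$ is a set of $\ell$ consecutive times. A set $S$ of canonical paths is *feasible* in a window if every special edge at those times lies on at most $c$ paths of $S$. The bad event $\mathcal B_1$ is that, for some window of length $1\le\ell\le M$, some set of at least $2s\beta\ell^{-1/c}N$ canonical paths is feasible.

**Lemma 6** *Let $A_0,\dots,A_c$ be independent uniformly random subsets of size $\theta m$ of an $m$-element set. Their intersection is empty with probability at most $\exp(-m\theta^{c+1})$.*

**Proof:** For a fixed set $B$ and $0\le y\le1$, Hoeffding's comparison of sampling with and without replacement [15, Theorem 4] gives
$$\mathbf E\,(1-y)^{|A_i\cap B|}\le(1-\theta y)^{|B|},$$
where $0^0=1$. Apply this $c+1$ times, starting from $y=1$. The probability in question is at most $(1-\theta^{c+1})^m$. □

**Lemma 7** $\Pr[\mathcal B_1]\le1/6$.

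**Proof:** Fix a window of length $\ell\le M$. Subsets of feasible sets are feasible, so it suffices to consider sets $S$ of size $\rho N=\lceil2s\beta\ell^{-1/c}N\rceil$. Fix such a set, and note that $\rho\ge2s\ge1/\beta$.

Consider a junction $J$ and a variable $u$. For each value $a$, count the paths of $S$ through $J$ whose configurations give $u$ the value $a$. Let $\Lambda_J(u)$ consist of $c$ values with the largest counts, and write the next largest count as $\theta_{J,u}m_u$.

The list assignment $\Lambda_J$ covers at most $sK$ configurations, which account for at most $sKh$ paths through $J$. Every other path gives some variable $u$ a value outside $\Lambda_J(u)$. Hence at most $sKh+p\sum_u\theta_{J,u}m_u$ paths of $S$ visit $J$. Summing over the $h^2$ junctions of a single time gives
$$\sum_{J,u}\theta_{J,u}m_u\ \ge\ \frac{(\rho-s)N}{p}\ \ge\ \frac{\rho N}{2p}.$$
Over the same range $\sum_{J,u}m_u\le qN$, so Hölder's inequality yields
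$$\sum_{J,u}m_u\theta_{J,u}^{c+1}\ \ge\ \frac{\rho N}{2p}\Big(\frac{\rho}{2pq}\Big)^c.$$

The numbers $\theta_{J,u}$ do not depend on the injections. For each $(J,u)$, take $\theta_{J,u}m_u$ paths of $S$ for each of the $c+1$ most frequent values. The special edges assigned to them form $c+1$ independent uniformly random subsets. If $S$ is feasible, these subsets have no common element. By Lemma 6 and independence, $S$ is feasible with probability at most $e^{-E}$, where
$$E=\ell\cdot\frac{\rho N}{2p}\Big(\frac\rho{2pq}\Big)^c\ \ge\ \frac{\rho N}{2p}\Big(\frac{s\beta}{pq}\Big)^c\ \ge\ \rho N(2+\ln\beta).$$
The last step uses (1), which also gives $s\beta\ge pq$.

There are at most $(e/\rho)^{\rho N}\le e^{\rho N(1+\ln\beta)}$ choices of $S$, and at most $L^2$ windows. Therefore $\Pr[\mathcal B_1]\le L^2e^{-N/\beta}\le1/6$. □

**Switching Between Canonical Paths:** A *chain* of length $j\ge0$ is a sequence $P_0,e_1,P_1,\dots,e_j,P_j$, where the $P_i$ are distinct canonical paths and $e_i$ is a special edge on both $P_{i-1}$ and $P_i$. Let $v_i$ be the velocity of $P_i$.

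The chain is *closed* if $P_j$ shares a special edge other than $e_j$ with some $P_i$, $i<j$. It is *biased* if there are integers $a_0,\dots,a_j\in[-g,g]$ with
$$\Big\|\sum_i a_iv_i\Big\|_1>dL\Big(\sum_ia_i^2\Big)^{1/2},$$
where the sum on the left is taken in $\mathbb Z^d$. A canonical path is *bad* if it is the first path of a closed or biased chain of length at most $g$. The bad event $\mathcal B_2$ is that more than $N/L^3$ canonical paths are bad.

**Lemma 8** $\Pr[\mathcal B_2]\le1/6$.

**Proof:** A *slot* is a triple $(P,t,u)$, where $t$ is a time and the configuration of $P$ reads $u$. The injections assign one special edge to each slot. Given the edges of at most $2g+1$ other slots, a slot receives any particular edge with probability at most $1/(m_u-2g-1)\le2/(hK_u)$.

The *pattern* of a chain consists of $P_0$ and, for $1\le i\le j$, the time $t_i$ and label $u_i$ of $e_i$, and the configuration $\alpha_i$ and velocity $v_i$ of $P_i$. A pattern determines every $P_i$, because $P_i$ and $P_{i-1}$ visit the same junction at time $t_i$.

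Fix a pattern whose paths are distinct. It is realized by a chain exactly when the slots $(P_{i-1},t_i,u_i)$ and $(P_i,t_i,u_i)$ receive the same edge for every $i$. Expose these slots in order. Since $(P_i,t_i,u_i)$ is the first slot of $P_i$ to be exposed, the pattern is realized with probability at most $\prod_i2/(hK_{u_i})$.

At step $i$ there are $L$ choices of $t_i$, at most $q$ choices of $u_i$, and $K_{u_i}$ choices of $\alpha_i$. There are $N/h$ choices of $P_0$ with a given velocity. So for each fixed sequence $(v_0,\dots,v_j)$, the expected number of chains with these velocities is at most
$$\frac Nh\Big(\frac{2Lq}h\Big)^j\le\frac{NL^{2j}}{h^{j+1}}.\tag{2}$$

Condition on a pattern being realized. The chain is closed only if some slot $(P_j,t,u)$ with $(t,u)\ne(t_j,u_j)$ receives the same edge as $(P_i,t,u)$ for some $i<j$. No such slot of $P_j$ has been exposed. The conditional probability is therefore at most $gLq\cdot2/h\le L^3e^{-d}$.

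Whether a chain is biased depends only on its velocities. Let $v_0,\dots,v_j$ be independent and uniform in $W$. Fix a nonzero vector $a$ of coefficients and a sign vector $\sigma\in\{\pm1\}^d$. Then $\langle\sigma,\sum_i a_iv_i\rangle$ is a sum of independent mean-zero terms, with $d$ terms of range at most $|a_i|L$ for each $i$. By Hoeffding's inequality it exceeds $dL\|a\|_2$ with probability at most $e^{-2d}$. A union bound over $a$ and $\sigma$ shows that at most an $L^{g+1}e^{-d}$ fraction of the velocity sequences are biased.

By (2), and since $e^{-d}\le L^{-10g}$, the expected number of bad canonical paths is at most
$$N\sum_{j=0}^gL^{2j}\,(L^3+L^{g+1})\,e^{-d}\ \le\ 4NL^{1-7g}\ \le\ N/L^4.$$
Markov's inequality gives $\Pr[\mathcal B_2]\le1/L\le1/6$. □

**Arbitrary Paths:** The *displacement* of a path is the distance in the torus between the locations of its two ends. The next lemma is the main step of the proof.

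**Lemma 9** *Suppose that neither $\mathcal B_1$ nor $\mathcal B_2$ occurs. Then every family $\mathcal Q$ of paths between hubs with congestion at most $c$ has total displacement at most $4csN$.*

**Proof:** We may assume that the paths are simple. By P-3, their hub edges have total displacement at most $4cN/L$. Deleting all hubs from the paths leaves at most $cN$ subpaths, with at most $2cqLN$ edges in total. Cut each subpath into *pieces* of $g$ edges, the last of which may be shorter. The number of pieces is at most
$$2cqLN/g+cN\le6cqN.\tag{3}$$
By the triangle inequality, it remains to bound the total displacement of the pieces.

A piece with no regular edge has displacement zero, and we ignore it. Call a piece *bad* if its first regular edge belongs to a bad canonical path, and *good* otherwise. A canonical path has at most $qL+1\le L^2$ regular edges. So there are at most $cN/L$ bad pieces, and their total displacement is at most $cN/L$.

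*Runs.* List the regular edges of a piece in order. A *run* is a maximal block of consecutive entries that belong to the same canonical path, which we call its *owner*. Let $|R|$ be the number of links in a run $R$.

Every junction node lies on exactly one special edge. A canonical path through that node uses this special edge and exactly one regular edge at the node. Therefore a run, together with the special edges between its entries, is a subpath of its owner, traversed forward or backward. Its two ends lie on different special edges. Moreover, the end of one run and the start of the next lie on a common special edge.

*One good piece.* Consider a good piece with runs $R_0,\dots,R_j$, where $j<g$, and owners $P_0,\dots,P_j$. Let $e_i$ be the special edge at which $R_{i-1}$ is followed by $R_i$. We claim that $P_0,e_1,\dots,e_j,P_j$ is a chain.

Suppose that the part up to $P_i$ is a chain. It is not closed, because $P_0$ is not bad. We have $P_{i+1}\ne P_i$ by the maximality of runs. If $i\ge1$, then $P_{i+1}$ shares the edge $e_{i+1}\ne e_i$ with $P_i$, so it also differs from $P_0,\dots,P_{i-1}$. This proves the claim by induction.

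The piece moves by the vector $\sum_i\pm|R_i|v_i$. Write $|R_i|=\min(|R_i|,M)+(|R_i|-M)^+$. The chain is not biased, $M\le g$, and $\|v_i\|_1\le dL$. Hence the displacement of the piece is at most
$$\frac1L\Big(\sum_i\min(|R_i|,M)^2\Big)^{1/2}+\frac1L\sum_i(|R_i|-M)^+.\tag{4}$$

*Counting long runs.* A run *spans* a window $I$ if, for each time in $I$, it contains a link entering and a link leaving its owner's junction at that time. A run $R$ spans exactly $(|R|-\ell)^+$ windows of length $\ell$.

Let $S_I$ be the set of owners of runs that span $I$. We claim that $S_I$ is feasible in $I$. Let $e$ be a special edge at a time in $I$, and let $P\in S_I$ contain $e$. Some path of $\mathcal Q$ contains both $e$ and the regular edge of $P$ at the left endpoint of $e$. A simple path can do this for only one $P$, and at most $c$ paths of $\mathcal Q$ contain $e$. This proves the claim.

Each member of $S_I$ owns at most $c$ runs that span $I$, since these runs share a link. There are at most $L$ windows of each length. As $\mathcal B_1$ does not occur, summing over the runs of all pieces gives
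$$\sum_R(|R|-\ell)^+\le2cs\beta\,\ell^{-1/c}LN\qquad(1\le\ell\le M).\tag{5}$$
For $\ell=0$, P-3 gives $\sum_R|R|\le cLN\le2cs\beta LN$.

*Summing over the good pieces.* By (5) with $\ell=M$, the second terms of (4) add up to at most $2csN$.

For the first terms, note that $\min(x,M)^2\le2\sum_{\ell=0}^{M-1}(x-\ell)^+$ for every integer $x\ge0$. Also $\ell^{-1/c}\le\beta^{c-1}/\ell$ for $1\le\ell\le M$. Thus
$$\sum_R\min(|R|,M)^2\le4cs\beta LN\Big(1+\sum_{\ell=1}^M\ell^{-1/c}\Big)\le4c^2s\beta^c(2+\ln\beta)LN.$$
By (3) and the Cauchy–Schwarz inequality, the first terms of (4) add up to at most
$$\frac1L\sqrt{6cqN\cdot4c^2s\beta^c(2+\ln\beta)LN}\ \le\ cN\sqrt{\frac{12cqs(2+\ln\beta)}\beta}\ \le\ csN\sqrt{\frac{6c}{p^2}}\ \le\ \frac32\,csN.$$
These three steps use $L\ge2\beta^{c+1}$, inequality (1), and $p^2\ge(c+1)^2\ge4c$, respectively.

The total displacement is therefore at most $5cN/L+2csN+\frac32csN$. Since $L\ge16/s$, this is at most $4csN$. □

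### 2.4 Putting it Together

Part (a) of Theorem 4 is Lemma 5. For part (b), assume that neither bad event occurs. By Lemmas 7 and 8 this has probability at least $2/3$.

Call two hubs *far* if their distance is at least $1/8$, and *near* otherwise. The distance from a fixed hub to a uniformly random hub is the average of $d$ independent variables in $[0,1/2]$, each with mean $(L^2-1)/(4L^2)\ge0.24$. By Hoeffding's inequality, the fraction of hubs that are near a given hub is at most
$$e^{-d/10}\le1/L\le s^2/2.\tag{6}$$

In a uniformly random pairing, the partner of a terminal is uniform among the other $k-1$ terminals. So the expected fraction of pairs with near hubs is at most $s^2$. With probability at least $1-s$, this fraction is at most $s$.

By Lemma 9, a routing with congestion $c$ connects at most $32csN$ pairs with far hubs. By P-4 there are at least $\omega N/8$ pairs. With probability at least $1-s$, the fraction of pairs that can be routed is therefore at most $s+256cs/\omega\le300cs/\omega$. This completes the proof of Theorem 4. □

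## 3 Hardness of EDPwC with Random Pairs

A constraint satisfaction instance defines a system, with one configuration for each constraint and each assignment to its variables that satisfies it. Suppose that there are $m$ constraints, each on at most $q$ variables, and that no assignment satisfies more than $\sigma m$ of them. Then
$$\text{a $c$-list assignment covers at most }c^q\sigma m\text{ configurations.}\tag{7}$$
To see this, pick a random value from each list. Each covered configuration agrees with the resulting assignment with probability at least $c^{-q}$, and at most one configuration of each constraint can agree with it.

### 3.1 Constant Congestion

We use two known results.

The first is a theorem of Chan [6, Theorem 1.1], applied to the balanced pairwise independent subgroup $\{(x+iy)_{i\in\mathbb Z_p}:x,y\in\mathbb Z_p\}$ of $\mathbb Z_p^p$. Fix a prime $p\ge3$, and consider instances over $\mathbb Z_p$ in which each constraint has at most $p$ variables and at most $p^2$ satisfying assignments. It is NP-hard to distinguish instances in which half of the constraints can be satisfied from instances in which at most a $2p^{2-p}$ fraction can be satisfied.

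The second concerns walks on expanders [1], [16, Section 3]. For each fixed $b>0$, one can construct in polynomial time, on any number of nodes, a regular multigraph of constant degree $D$ whose nontrivial normalized eigenvalues have absolute value at most $b$. A random walk on $\lambda$ nodes of this graph, with a uniformly random start, satisfies two bounds.

- It stays in a given set of density at least $a\ge7b$ with probability at least $a(a-2b)^{\lambda-1}\ge(a/2)^\lambda$.
- If $B_1,\dots,B_\lambda$ have density at most $b$, its $i$th node lies in $B_i$ for all $i$ with probability at most $(2b)^{\lambda-1}$.

**Proof of Theorem 1:** Put $a=1/(2p^2)$ and $b=4p^2(c/p)^p$. Choose a constant prime $p>c+1$ so large that $2b\le(a/2)^{2/\varepsilon}$. In particular $a\ge7b$.

Let $\Phi_0$ be the system of one of Chan's instances, with $m$ constraints and $K_0\le p^2m$ configurations. We may assume that $K_0\ge m/2$, since otherwise the instance is evidently a no-instance. A yes-instance has $\mathrm{cov}_1(\Phi_0)\ge a$. By (7), a no-instance has $\mathrm{cov}_c(\Phi_0)\le b$.

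Place an expander as above on the configurations of $\Phi_0$. The system $\Phi$ has $\lambda\ge2$ disjoint copies of the variables. For each walk $(\alpha_1,\dots,\alpha_\lambda)$, counted with multiplicity, it has a configuration that agrees with $\alpha_i$ on the $i$th copy. Thus $K=K_0D^{\lambda-1}$ and $q=p\lambda$. Set
$$\omega=(a/2)^\lambda,\qquad s=(2b)^{\lambda-1}.$$
The two bounds on walks give $\mathrm{cov}_1(\Phi)\ge\omega$ in a yes-instance and $\mathrm{cov}_c(\Phi)\le s$ in a no-instance. The choice of $p$ gives $s\le\omega$ and $\omega=\Omega(s^{\varepsilon/2})$.

Apply Theorem 4. Here $\beta=\Theta(\lambda^2/s)$, so increasing $\lambda$ by one multiplies $g\ln^2g$ by at most a constant. Take the smallest $\lambda\geq 2$ with $g\ln^2g\ge\ln K_0$. Then $\lambda=\Theta(\log\log K_0)$ and $\ln n=\Theta(\ln K_0)$, so the reduction runs in polynomial time. Moreover $s=(\log n)^{-1/(c+1)+o(1)}$. For large inputs we obtain
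$$300cs/\omega=O(s^{1-\varepsilon/2})\le(\log n)^{-(1-\varepsilon)/(c+1)}=\delta.$$

A yes-instance always produces an integral router. A no-instance produces a $(c,\delta)$-blocking network with probability at least $2/3$. A distinguishing algorithm would therefore give $NP\subseteq coRP$, and hence $NP=ZPP$.

For the second statement, run the supposed routing algorithm on the network with a random pairing, and check its output. It routes more than a $\delta$ fraction with probability at least $1/2$ on a yes-instance, and at most $1/3+\delta$ on a no-instance. This gives $NP\subseteq BPP$. □

### 3.2 Larger Congestion

**Proof of Theorem 2:** As in [3], we use the Raz verifier [20] with $\lambda$ repetitions for a gap instance of 3SAT(5) on $n_0$ variables. Its queries are our variables, and each has at most $p=7^\lambda$ answers. There are $(5n_0)^\lambda$ constraints on $q=2$ variables, each with exactly $7^\lambda$ satisfying assignments. In a yes-instance all constraints can be satisfied. In a no-instance at most a $2^{-\gamma\lambda}$ fraction can be satisfied, for an absolute constant $0<\gamma\le1$. By (7) we may take
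$$\omega=7^{-\lambda},\qquad s=c^2\,2^{-\gamma\lambda}\,7^{-\lambda}.$$

Take logarithms to base 2. Fix the target size $n=2^{\lceil\log^2n_0\rceil}$, and let $c=c(n)$. Set $\lambda=\lfloor\kappa\log\log n/c\rfloor$ for a small absolute constant $\kappa$, and let $\eta=\gamma\kappa/5$. Then
$$2^{\gamma\lambda}\ge\tfrac12(\log n)^{5\eta/c}\qquad\text{and}\qquad(\log n)^{\eta/c}\ge\log\log n\ge c.$$
For large $n$ it follows that $c<p$, that $s\le\omega$, and that $300cs/\omega=300c^32^{-\gamma\lambda}\le(\log n)^{-\eta/c}$.

We have $\beta=2^{O(\lambda)}$, so $g=2^{O(\lambda c)}\le\sqrt{\log n}$ if $\kappa$ is small enough. Also $\log K=O(\lambda\log n_0)=o(\log n)$. The network of Theorem 4 thus has fewer than $n$ nodes, and we pad it with isolated nodes. The reduction takes quasi-polynomial time and has one-sided error, and the theorem follows as before. □

### 3.3 Clique Immersions

An *immersion* of the clique of order $t$ consists of $t$ distinct *branch nodes* and edge-disjoint paths joining every two of them.

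**Corollary 1** *Fix $0<\varepsilon<1/4$. Unless $NP=ZPP$, no polynomial-time algorithm approximates the largest order of a clique immersion in an $n$-node graph within $(\log n)^{1/4-\varepsilon}$.*

**Proof:** Take the network of Section 3.1 with $c=1$. Let $y=\lfloor\sqrt r\rfloor$ and $t=yh$, so that $t^2\ge k/4\ge\omega N/16$. For each hub add $y$ new nodes, and join them to disjoint sets of $t$ terminals of that hub. This is possible because $yt\le rh$.

In a yes-instance, choose for every two new nodes one neighboring terminal of each, using no terminal twice. Extend these pairs to a pairing and route it on edge-disjoint paths. This gives a clique immersion of order $t$.

In a no-instance, assume that neither bad event occurs, and consider a clique immersion of order $t'>p+2$. Junction nodes have degree at most $p+1$ by P-2, and terminals have degree at most 2. So every branch node is a hub or a new node, and each hub accounts for at most $2y$ of them.

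By (6), at most $2s^2t^2$ pairs of branch nodes belong to near hubs. Contract each hub with its terminals and new nodes. Lemma 9 then shows that at most $32sN$ pairs of branch nodes belong to far hubs. Hence
$$\binom{t'}2\le(2s^2+512s/\omega)\,t^2,$$
and $t'=O(t\sqrt{s/\omega})=O(t(\log n)^{-(1-\varepsilon)/4})$. The same bound is trivial when $t'\le p+2$. The corollary follows as in Theorem 1. □

## 4 An Integrality Gap for Routers

The integrality gap needs no verifier. It suffices to take the system in which every assignment is a configuration.

**Proof of Theorem 3:** Let $Y\ge c+1$ be an integer. Take $q=\lceil(c+1)\ln Y\rceil$ variables over an alphabet of size $p=c+1$, and let $\Phi$ consist of all $K=p^q$ assignments. Then
$$\mathrm{cov}_{c+1}(\Phi)=1,\qquad\mathrm{cov}_c(\Phi)=\Big(\frac c{c+1}\Big)^q\le\frac1Y.$$
Apply Theorem 4 with $\omega=1/(c+1)$ and $s=1/Y$, and fix an outcome in which neither bad event occurs. The network is a $\frac1{c+1}$-integral router, and it is $(c,\delta)$-blocking for $\delta=300c(c+1)/Y$.

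It remains to express $\delta$ in terms of $n$. All implied constants below are absolute. Since $\beta\ge Y$, both $c$ and $q$ are $O(\ln g)$. Hence $\ln n=\Theta(g\ln^2g)$ and
$$\beta=\Omega\!\left(\Big(\frac{\log n}{(\log\log n)^2}\Big)^{1/(c+1)}\right).$$
The minimality of $\beta$ in (1) gives $1/Y=O(c^2q\ln\beta/\beta)$. As $c\ln\beta\le\ln g$, we obtain
$$\delta=O\Big(\frac{\ln^5g}\beta\Big)=O\!\left(\frac{(\log\log n)^6}{(\log n)^{1/(c+1)}}\right).$$
Letting $Y$ grow proves the first statement.

For the second, take $Y=(c+1)^3$ and let $c$ grow. Then $\delta\le300/(c+1)$ and $\beta=(c+1)^{\Theta(1)}$. So $\log\log n=\Theta(c\log c)$, which means that $c=\Theta(\log\log n/\log\log\log n)$. □

Lemma 9 does not refer to the pairing, so it also applies when we are free to choose which terminals to connect.

**Corollary 2** *In the networks of Theorem 3, every family of paths between terminals with congestion at most $c$ admits a partition of the terminals into two parts, each of size at least $k/3$, that separates the ends of at most $\delta k$ paths. Hence no graph on the full terminal set with edge expansion greater than $3\delta$ can be embedded with congestion $c$.*

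**Proof:** Each coordinate of a hub takes one of $L=2g+1$ cyclically ordered values. Choose a random coordinate and a random arc of $g$ consecutive values. Partition the terminals according to whether that coordinate of their hub lies in the arc. Both parts have size at least $k/3$.

Two hubs $w,w'$ are separated with probability at most $2\,\mathrm{dist}(w,w')$. By Lemma 9 and P-4, the expected number of separated paths is at most $8csN\le32csk/\omega\le\delta k$. □
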